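# A Single Cross-Monotonic Cost Share for Connected Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leonardi and Schäfer gave a cross-monotonic and competitive cost sharing method that recovers $\frac1{30}$ of the cost in the connected facility location game with a fixed root and unit demands. We give a short, self-contained proof of this guarantee with a different method, which recovers $\frac1{18}$ of the cost. The method is deterministic and runs in polynomial time. It reads one share per user off one growing bipartite graph. We also include a short proof of their randomized result for the single-source rent-or-buy game, for which no efficient computation of the shares is claimed.

**Keywords:** cost sharing, cross-monotonicity, connected facility location, rent-or-buy, approximation algorithms

## 1 Introduction

A provider builds a network for a set $Q$ of users and has to divide the bill among them. Let $C(Q)$ be the cost of the network that is built, and $C^*(Q)$ the cost of a cheapest one. A *cost sharing method* $\xi$ names a price $\xi_j(Q)$ for every set $Q$ and every $j\in Q$. Three properties are desirable.

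- *Cross-monotonicity:* $\xi_j(Q')\ge \xi_j(Q)$ whenever $j\in Q'\subseteq Q$.
- *Competitiveness:* $\sum_{j\in Q}\xi_j(Q)\le C^*(Q)$.
- *Recovery of a $1/\lambda$-fraction:* $\sum_{j\in Q}\xi_j(Q)\ge C(Q)/\lambda$.

The first property yields a group-strategyproof mechanism, which repeatedly drops the users who refuse their current price (Moulin and Shenker [9]).

Such methods are known with $\lambda=2$ for Steiner trees (Jain and Vazirani [5]; see also Kent and Skorin-Kapov [6]). Pál and Tardos [10] obtained $\lambda=3$ for facility location and $\lambda=15$ for single-source rent-or-buy. For the latter game, Leonardi and Schäfer [7] reached $4(1+\varepsilon)$ by sharing the expected cost of the algorithm of Gupta, Kumar and Roughgarden [3]. Gupta, Srinivasan and Tardos [4] found this approach independently and derandomized it, with $\lambda=4.6$.

For connected facility location with opening costs, Leonardi and Schäfer [7] obtained $\lambda=30$. We know of no later simplification. Their method mixes three cost shares, grows components on a continuum of points along the edges, and selects cluster centers and facilities separately. The lower bounds on $C^*(Q)$ and the bound on the Steiner tree are taken from [10].

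**Contributions of this Paper.** For connected facility location with a fixed root and unit demands, we obtain the three properties with $\lambda=18$, deterministically and in polynomial time (Theorem 2). The shares are not those of [7]. A facility enters our process only when it is paid for *and* has enough users nearby, so it can serve as its own cluster center. One share and one greedy selection then suffice, and no intermediate points are needed. Competitiveness follows from a single count of intervals on a tour of the optimal tree. This merged process and this count are our contribution. The proof uses no result of [7] or [10].

Several ingredients are borrowed. The ghost process, the payment rate inversely proportional to component size, and the estimates with factors 3 and 6 are adapted from Pál and Tardos [10], as is the idea of charging each point of the optimal tree a bounded number of times. The greedy selection is in the style of Mettu and Plaxton [8]. Gathering demands before buying edges is standard (see Swamy and Kumar [12]), and tours of the optimal tree are used by Eisenbrand et al. [1].

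Section 3 proves the rent-or-buy theorem of [7] from scratch (Theorem 1), so that both results of that paper are covered. Its ingredients are known. In particular, the comparison of renting with buying is the strictness idea of Gupta et al. [2], and it also appears in Roughgarden and Sundararajan [11]. Section 4 does not depend on Section 3.

## 2 Problem Definitions

An instance of *connected facility location* (*CFL*) consists of:

- a connected undirected graph $G=(V,E)$ with non-negative edge costs and shortest path metric $c$;
- facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, and a root $r\in\mathcal F$;
- unit demands $D\subseteq V$, which are the users;
- a real number $M>1$.

A solution for a nonempty set $Q\subseteq D$ opens a set $F\subseteq \mathcal F$ containing $r$ and buys a tree $T$ that connects $F$. It costs
$$\sum_{i\in F}f_i+\sum_{j\in Q}c(j,F)+M\cdot c(T).$$
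The *single-source rent-or-buy* problem (*SSRB*) is the case $\mathcal F=V$, $f\equiv0$.

The root is given, as in [7], and it is the same for all $Q$. Without a fixed root no method could exist. Indeed, two distant users who sit on free facilities cost nothing separately, so they could not be charged together.

We use two elementary facts.

**Spanning trees.** Let $X$ be a set of points containing $r$, and join two of them if their distance is at most $t$. Let $\kappa_X(t)$ count the *rootless* components of this *threshold graph*, i.e., those that do not contain $r$. Kruskal's algorithm on $(X,c)$ picks exactly $\kappa_X(t)$ edges longer than $t$. Hence a minimum spanning tree costs
$$\operatorname{mst}(X)=\int_0^\infty\kappa_X(t)\,dt. \tag{1}$$
Replacing its edges by shortest paths gives a tree in $G$ that connects $X$ at no greater cost.

**The tour.** Fix an optimal solution for $Q$. Let $T^*$ be its tree and $\sigma(j)$ the facility serving $j$. Walk around $T^*$ from $r$, using each edge twice. The walk has length $L=2c(T^*)$. Let $z_j\in[0,L]$ be the distance walked when $\sigma(j)$ is first reached. Then
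$$c(\sigma(j),r)\le z_j,\qquad c(\sigma(j),\sigma(k))\le|z_j-z_k|. \tag{2}$$

## 3 Single-Source Rent-or-Buy Game

The algorithm of [3] marks each demand independently with probability $1/M$. Let $S$ be the set of marked demands in $Q$. It buys a minimum spanning tree on $S\cup\{r\}$ and connects each other demand to the nearest point of that set.

### 3.1 Cost Shares

For $j\in S$, consider the component of $j$ in the threshold graph on $S\cup\{r\}$ at time $t$. Let $j$ pay at rate $1/s$ if this component is rootless and has $s$ members, and at rate $0$ otherwise. Call the total payment $\gamma_j(S)$. These are the shares of [5], described without Edmonds' algorithm. Each rootless component pays at rate 1, so (1) gives $\sum_{j\in S}\gamma_j(S)=\operatorname{mst}(S\cup\{r\})$.

Following [7], put $\alpha_j(Q)=M\gamma_j(S)$ if $j\in S$, and $\alpha_j(Q)=c(j,S\cup\{r\})$ otherwise. The solution costs at most $\sum_j\alpha_j(Q)$. Conditioning on the coin of $j$ gives
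$$\mathbf E[\alpha_j(Q)]=\mathbf E\big[\gamma_j(S\cup\{j\})\big]+\Big(1-\frac1M\Big)\mathbf E\big[c\big(j,(S\setminus\{j\})\cup\{r\}\big)\big]. \tag{3}$$

### 3.2 Cross-Monotonicity

**Lemma 1.** *The expected shares $\mathbf E[\alpha_j(Q)]$ are cross-monotonic.*

*Proof.* Flip the coins for all of $D$ in advance. Enlarging $Q$ then enlarges $S$, and with it the component of $j$ at every time. Neither random variable on the right of (3) increases. □

### 3.3 Competitiveness and Cost Recovery

**Lemma 2.** $\sum_{j\in Q}\mathbf E[\alpha_j(Q)]\le4C^*(Q)$.

*Proof.* In the threshold graph on $S\cup\{j,r\}$, demand $j$ is isolated, and pays at rate 1, until time $c(j,(S\setminus\{j\})\cup\{r\})$. So the second term of (3) is at most the first. Since $\gamma_j(S\cup\{j\})$ is independent of the coin of $j$,
$$\sum_{j\in Q}\mathbf E[\alpha_j(Q)]\le2\sum_{j\in Q}\mathbf E[\gamma_j(S\cup\{j\})]=2M\,\mathbf E\Big[\sum_{j\in S}\gamma_j(S)\Big]=2M\,\mathbf E[\operatorname{mst}(S\cup\{r\})].$$
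By (2), the path from $r$ through $S$ in order of $z_j$ has length at most $L+2\sum_{j\in S}c(j,\sigma(j))$. The expectation of this bound is $2C^*(Q)/M$. □

**Theorem 1** ([7]). *For SSRB, the shares $\xi_j(Q)=\frac14\mathbf E[\alpha_j(Q)]$ are cross-monotonic and competitive. For $\varepsilon>0$ and $n\ge2$, they recover a $\frac14(1+\varepsilon)^{-1}$-fraction of the cost of the cheapest of $\lceil\log n/\log(1+\varepsilon)\rceil$ independent runs, with probability at least $1-1/n$.*

*Proof.* The first statement is Lemmas 1 and 2. One run has expected cost at most $4\sum_j\xi_j(Q)$. By Markov's inequality, it exceeds $1+\varepsilon$ times this bound with probability at most $(1+\varepsilon)^{-1}$. So all runs do so with probability at most $1/n$. □

## 4 Connected Facility Location Game

Put $m=\lceil M/2\rceil$, so that $M/2\le m\le M$. We assume $f_r=0$ until Theorem 2, and we write $x^+=\max\{x,0\}$.

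### 4.1 Ghost Process

Fix $Q$. Facility $i$ is *paid* at time $t\ge0$ if $\sum_{j\in Q}(t-c(j,i))^+\ge f_i$. For $i\ne r$, let $t_i$ be the first time $t$ at which $i$ is paid and at least $m$ demands of $Q$ lie within distance $t$ of $i$. If there is no such time, let $t_i=\infty$. Put $t_r=0$.

Let $H_t$ be the bipartite graph with sides $Q$ and $\mathcal F$ in which
$$j\text{ is adjacent to }i\iff\max\{t_i,\,c(j,i)\}\le t.$$
Let $s_j(t)$ be the number of demands in the component of $j$ in $H_t$. The share of $j$ is
$$\alpha_j(Q)=\int_0^\infty\beta_j(t)\,dt,\qquad
\beta_j(t)=\begin{cases}\min\{1,\,m/s_j(t)\}&\text{if the component of $j$ is rootless,}\\[2pt]0&\text{otherwise.}\end{cases}$$

Demand $j$ gets its first neighbor at time $\rho_j=\min_i\max\{t_i,c(j,i)\}$. Until then it pays at rate 1, so $\rho_j\le\alpha_j(Q)$.

**Lemma 3.** *The shares $\alpha_j(Q)$ are cross-monotonic and computable in polynomial time.*

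*Proof.* Adding demands cannot increase any $t_i$. So $H_t$ only gains nodes and edges, and no $\beta_j(t)$ increases.

Each $t_i$ is found by sorting the demands by their distance from $i$. The graph $H_t$ changes at most $|Q||\mathcal F|$ times, and $\beta_j(t)=0$ for $t\ge c(j,r)$. So the integral is a sum of polynomially many terms. □

### 4.2 Algorithm

1. Scan the facilities with finite $t_i$ in order of non-decreasing $t_i$, starting with $r$. Open $i$ unless a facility opened earlier lies within distance $2t_i$. Let $F$ be the set of open facilities.
2. Buy a minimum spanning tree on $F$, and connect each demand to its nearest facility in $F$.

For $i\in F$, let $Q_i=\{j\in Q:c(j,i)\le t_i\}$. Distinct open facilities $i,i'$ satisfy $c(i,i')>2\max\{t_i,t_{i'}\}$, so the sets $Q_i$ are disjoint. Moreover, $|Q_i|\ge m$ for $i\neq r$.

### 4.3 Analysis

We give each scanned facility and each demand a representative in $F$. For a facility $k$, let $\pi(k)=k$ if $k$ is open. Otherwise let $\pi(k)$ be a facility that prevented its opening. In both cases
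$$t_{\pi(k)}\le t_k,\qquad c(k,\pi(k))\le2t_k. \tag{4}$$
For a demand $j$, let $k_j$ be a facility that attains $\rho_j$. Put $\pi(j)=i$ if $j\in Q_i$ for some $i\in F$, and $\pi(j)=\pi(k_j)$ otherwise.

**Lemma 4.** *If $i\in F$ and $j\in Q_i$, then $t_i\le3\rho_j$. Every demand $j$ satisfies $c(j,\pi(j))\le3\rho_j$.*

*Proof.* By (4), the open facility $i'=\pi(k_j)$ has $t_{i'}\le\rho_j$ and $c(j,i')\le3\rho_j$. Suppose that $j\in Q_i$ and $t_i>3\rho_j$. Then $i'$ was opened before $i$, and $c(i,i')\le t_i+3\rho_j<2t_i$. So $i$ would not have been opened. This proves the first claim.

For the second claim, either $j\in Q_{\pi(j)}$ and $c(j,\pi(j))\le t_{\pi(j)}\le3\rho_j$, or $\pi(j)=i'$. □

**Lemma 5.** *The constructed solution costs at most $(3+6M/m)\sum_{j\in Q}\alpha_j(Q)$.*

*Proof.* Each $i\in F$ is paid at time $t_i$. Hence, by Lemma 4,
$$f_i+\sum_{j\in Q_i}c(j,i)\le\sum_{j\in Q_i}t_i\le\sum_{j\in Q_i}3\rho_j .$$
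A demand outside all the sets $Q_i$ has connection cost at most $3\rho_j$. As the $Q_i$ are disjoint, opening and connecting together cost at most $3\sum_j\rho_j\le3\sum_j\alpha_j(Q)$.

It remains to pay for the tree. If $jk$ is an edge of $H_t$, then $\rho_j$, $c(j,k)$ and $t_k$ are all at most $t$. Thus
$$c(\pi(j),\pi(k))\le3\rho_j+c(j,k)+2t_k\le6t.$$
So $\pi$ maps each component of $H_t$ that contains a demand into one component of the threshold graph on $F$ at time $6t$.

Let $K$ be a rootless component of that threshold graph, and let $A=\{j\in Q:\pi(j)\in K\}$. The set $A$ contains $Q_i$ for every $i\in K$, so $|A|\ge m$. For $j\in A$, the component of $j$ in $H_t$ is mapped into $K$. It is therefore rootless, because $\pi(r)=r$, and all its demands lie in $A$. Hence $\beta_j(t)\ge m/|A|$, and the demands of $A$ together pay at rate at least $m$.

Different components $K$ give disjoint sets $A$, so $\sum_j\beta_j(t)\ge m\,\kappa_F(6t)$. Integrating and using (1), we get $\sum_j\alpha_j(Q)\ge\frac m6\operatorname{mst}(F)$. □

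The last lemma compares the shares with the optimum. Picture each demand first waiting until its optimal facility is paid and within reach, and then walking back to the root along the tour. After a redistribution of the payments, at most $m$ demands are still paying when they pass any given point.

**Lemma 6.** $\sum_{j\in Q}\alpha_j(Q)\le\frac{2m}{M}\,C^*(Q)$.

*Proof.* Take $T^*$, $\sigma$, $L$ and $z_j$ from Section 2. For each facility $i$ in the image of $\sigma$, choose $\tau_i\ge0$ with $\sum_{j:\sigma(j)=i}(\tau_i-c(j,i))^+=f_i$. Put $p_j=\max\{\tau_{\sigma(j)},\,c(j,\sigma(j))\}$. Then $\sigma(j)$ is paid from time $p_j$ on, and
$$\sum_{j\in Q}p_j\le C^*(Q)-M\,c(T^*). \tag{5}$$

Order the demands by non-decreasing $a_j=p_j+z_j$, breaking ties arbitrarily. Let $x_j$ be the first time at which the component of $j$ in $H_t$ contains the root or $m$ demands that precede $j$. By (2), $x_j\le c(j,r)\le a_j$.

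Consider a rootless component of $H_t$ with $s$ demands. Exactly $\min\{s,m\}$ of them have $t<x_j$, and $\min\{s,m\}$ is also the sum of their rates $\beta_j(t)$. In the component of the root, both quantities are zero. Integrating over $t$ gives
$$\sum_{j\in Q}\alpha_j(Q)=\sum_{j\in Q}x_j. \tag{6}$$

Give demand $j$ the interval $I_j=(a_j-x_j,\;z_j]\subseteq[0,L]$. It has length $(x_j-p_j)^+$. We claim that no point lies in more than $m$ of these intervals.

Suppose that $y$ lies in the intervals of a set $W$ of $m+1$ demands. Let $j$ be the last member of $W$ in our order, and put $t=a_j-y$. Then $t<x_j$, because $y\in I_j$. Let $k\in W$ have the smallest $z_k$, and note that $z_k\ge y$. By (2), every $l\in W$ satisfies
$$c(l,\sigma(k))\;\le\;p_l+z_l-z_k\;\le\;a_l-y\;\le\;t.$$
Taking $l=k$ in the last two inequalities gives $p_k\le t$. So at time $t$ the facility $\sigma(k)$ is paid and has all of $W$ within distance $t$. Hence $t_{\sigma(k)}\le t$, and all of $W$ is adjacent to $\sigma(k)$ in $H_t$. The component of $j$ therefore contains $m$ demands that precede $j$. This contradicts $t<x_j$ and proves the claim.

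By the claim, $\sum_j(x_j-p_j)\le mL=2m\,c(T^*)$. Together with (5), (6) and $2m\ge M$, this yields
$$\sum_{j\in Q}\alpha_j(Q)\le\big(C^*(Q)-M\,c(T^*)\big)+2m\,c(T^*)\le\frac{2m}{M}\,C^*(Q).\qquad\square$$

**Theorem 2.** *For CFL with a fixed root, unit demands, arbitrary non-negative opening costs and any $M>1$, the method*
$$\xi_j(Q)=\frac{M}{2m}\,\alpha_j(Q)+\frac{f_r}{|Q|},\qquad m=\lceil M/2\rceil,$$
*is cross-monotonic and competitive. It recovers at least a $1/\lambda$-fraction of the cost of the constructed solution, and hence of the optimal cost, where*
$$\lambda=12+\frac{6m}{M}\le18.$$
*The shares and the solution are computed deterministically in polynomial time. Here $\alpha_j(Q)$ and the solution are obtained with the opening cost of the root set to zero.*

*Proof.* Every solution pays $f_r$. The terms $f_r/|Q|$ are cross-monotonic and sum to exactly $f_r$, so we may assume $f_r=0$. Lemma 3 gives cross-monotonicity and the running time for the shares, and the algorithm of Section 4.2 is clearly polynomial. Lemma 6 gives competitiveness. By Lemma 5,
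$$C(Q)\le\Big(3+\frac{6M}{m}\Big)\frac{2m}{M}\sum_{j\in Q}\xi_j(Q)=\lambda\sum_{j\in Q}\xi_j(Q).\qquad\square$$

## References

[1] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8), 2010.

[2] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

[3] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *STOC*, pages 365–372, 2003.

[4] A. Gupta, A. Srinivasan, and É. Tardos. Cost-sharing mechanisms for network design. *Algorithmica*, 50(1):98–119, 2008.

[5] K. Jain and V. V. Vazirani. Applications of approximation algorithms to cooperative games. In *STOC*, pages 364–372, 2001.

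[6] K. Kent and D. Skorin-Kapov. Population monotonic cost allocations on MSTs. In *Operational Research Proceedings KOI*, 1996.

[7] S. Leonardi and G. Schäfer. Cross-monotonic cost-sharing methods for connected facility location games. Research Report MPI-I-2003-1-017, 2003. Journal version in *Theoretical Computer Science*, 326, 2004.

[8] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[9] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18(3), 2001.

[10] M. Pál and É. Tardos. Group strategyproof mechanisms via primal-dual algorithms. In *FOCS*, pages 584–593, 2003.

[11] T. Roughgarden and M. Sundararajan. Approximately efficient cost-sharing mechanisms. arXiv:cs/0606127, 2006.

[12] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. In *APPROX*, pages 256–270, 2002.
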